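# On the logarithmic price of pointwise posterior convergence rates

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that an estimator converges in probability at each density $f$ of a model, at a polynomial rate $\varepsilon_n(f)$ that may vary with $f$. We ask whether some posterior distribution does as well. In general none does, and the worst-case loss amounts to dividing the sample size by $\Lambda_n=\log n/\log\log n$. If $\ell_n/\Lambda_n\to0$, there is a compact infinite-dimensional exponential family in which a continuous functional is estimable at rate $n^{-\gamma(f)}$, while no sequence of priors on the model attains $(\ell_n/n)^{\gamma(f)}$ at every $f$. If $\ell_n/\Lambda_n\to\infty$, then one fixed prior attains $\varepsilon_{\lceil n/\ell_n\rceil}(f)$ at every $f$. The second statement holds for every Hellinger $\sigma$-compact model and every lower semicontinuous pseudo-metric, when the exponents of the rates stay in a compact subset of $(0,\infty)$. No entropy, Kullback–Leibler, moment or uniformity condition is imposed.

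*Key words:* Adaptive estimation; Lower bounds; Posterior distribution; Rates of convergence; Sieve maximum likelihood.

## 1. Introduction

A standing objection to Bayesian nonparametric methods is that their rates of convergence may be worse than frequentist ones. The general theorems of Ghosal, Ghosh & van der Vaart (2000), Shen & Wasserman (2001) and Walker, Lijoi & Prünster (2007) give upper bounds for a given prior, and these often carry additional logarithmic factors. Lijoi, Prünster & Walker (2007) asked whether such factors are intrinsic. They proposed $\sqrt{(\log n)/n}$ as a lower bound for the prior concentration rate, and took this to suggest a limit on the speed of nonparametric posteriors. They also wondered whether the agreement between posterior rates and those of the sieve maximum likelihood estimator (MLE) is more than a coincidence.

A bound on a sufficient condition does not bound the posterior itself. Indeed, in regular parametric models the posterior converges at rate $n^{-1/2}$; see Birgé (2015). Lower bounds for particular priors, as in Castillo (2008), leave open whether another prior would do better. To settle the objection, one has to compare the best prior with an arbitrary estimator.

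We make this comparison for the usual notion of rate, namely convergence in probability at each fixed true density. Theorem 1 shows that the objection is justified. In a suitable compact model, every posterior is slower than a simple estimator at a residual set of densities, even when the prior depends on $n$. The same is true of every sieve MLE over the model. Theorem 2 shows that, for polynomial rates on $\sigma$-compact models, this is essentially the worst that can happen. The two results meet at the factor $\log n/\log\log n$ in the sample size.

The closest earlier work is by Hoffmann, Rousseau & Schmidt-Hieber (2015), who ask for a generic construction of priors that adapt under a given loss. They obtain $n$-dependent priors under conditions on partitions of a sieve. Their lower bound concerns the speed at which the posterior mass outside a ball vanishes. Ritov *et al.* (2014) discuss the existence of $n$-dependent priors giving minimax procedures. For sequential prediction under logarithmic loss, Ryabko (2018) shows that a Bayesian mixture matches any predictor up to an additive term of order $\log n$.

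The logarithmic cost of adaptation found by Lepskii (1990) and Brown & Low (1996) is a different phenomenon. It concerns risks, it binds all estimators, and it may disappear when errors are measured in probability (Cai & Low, 2006). The cost found here separates posteriors from other estimators under the same criterion.

Section 2 contains the lower bound and Section 3 the matching upper bound. Section 4 discusses their scope. All proofs are in the Appendix.

## 2. A lower bound for posterior rates

### 2.1. Background and notation

Let $\mathbb X$ be a Polish space with a $\sigma$-finite measure $\lambda$. A model $\Theta$ is a set of probability densities with respect to $\lambda$, endowed with the Hellinger distance. We write $P_f$ and $E_f$ when $X_1,X_2,\ldots$ are i.i.d. from $f$, and put $g^{(n)}=\prod_{i\le n}g(X_i)$, using jointly measurable versions of the densities. A prior $\Pi$ on $\Theta$ has posterior

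$$\Pi_n(B)=\frac{\int_B g^{(n)}\,\Pi(\mathrm dg)}{\int_\Theta g^{(n)}\,\Pi(\mathrm dg)}.$$

Errors are measured by a pseudo-metric $d$. This may be a distance between densities, or $d(f,g)=|\psi(f)-\psi(g)|$ for a functional $\psi$. An estimator $T_n$ takes values in a pseudo-metric space containing $(\Theta,d)$, and each $d(T_n,f)$ is assumed measurable. It has rate $\varepsilon_n$ at $f$ if $d(T_n,f)/\varepsilon_n$ is bounded in $P_f$-probability. The posterior has rate $\varepsilon_n$ at $f$ if

$$\Pi_n(\{g:d(g,f)>M_n\varepsilon_n\})\to0\quad\text{in }P_f\text{-probability}\tag{1}$$

for every $M_n\to\infty$. Our lower bounds exclude (1), whereas our upper bound establishes it with a constant in place of $M_n$.

A sequence $(\varepsilon_n)$ is of *polynomial type* $(b,a)$, where $0<b\le a$, if $n^b\varepsilon_n$ is nonincreasing and $n^a\varepsilon_n$ is nondecreasing. Up to bounded factors, this covers $n^{-\gamma}(\log n)^\beta$ whenever $b<\gamma<a$. Throughout,

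$$\Lambda_n=\frac{\log n}{\log\log n}.$$

### 2.2. The lower bound

The obstruction already appears in a finite Gaussian experiment. Let $\mathbf e_1,\ldots,\mathbf e_{J+1}$ be the standard basis of $\mathbb R^{J+1}$, and set

$$v_j=\mathbf e_1+\cdots+\mathbf e_j\quad(0\le j\le J),\qquad v_{J+1}=\tfrac12v_J+\tfrac14\sqrt J\,\mathbf e_{J+1}.$$

For an observation $Y\sim N(v_j,I)$, the likelihood of $v_i$ is $L_i=\exp(\langle Y,v_i\rangle-|v_i|^2/2)$. Declare the acceptable answers under $v_j$ to be

$$\mathcal N_j=\{0,\ldots,j\}\quad(j\le J),\qquad\mathcal N_{J+1}=\{J+1\}.$$

The rule that answers $0$ or $J+1$ according to the last coordinate is acceptable with probability tending to one as $J\to\infty$. No weighting of the likelihood achieves this.

**Lemma 1.** *There are constants $\tau>0$ and $J_0$ with the following property. For $J\ge J_0$ and any weights $\pi_0,\ldots,\pi_{J+1}\ge0$, not all zero, there are $j$ and $i\notin\mathcal N_j$ such that, when $Y\sim N(v_j,I)$,*

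$$P\Big(\pi_iL_i>4\sum_{r\in\mathcal N_j}\pi_rL_r\Big)\ge\tau.$$

To avoid answering too high along $v_0,\ldots,v_J$, the weights must decay exponentially. The point $v_{J+1}$ is then either overwhelmed by $v_0$ or overwhelms $v_J$. Repeating this configuration at infinitely many scales gives our first theorem.

**Theorem 1.** *Let $\ell_n\ge1$ satisfy $\liminf_n\ell_n/\Lambda_n=0$, and let $\Gamma\subset(0,1]$ be a nondegenerate compact interval. There are a Hellinger-compact subset $\Theta$ of an infinite-dimensional exponential family, and continuous functions $\psi:\Theta\to\mathbb R$ and $\gamma:\Theta\to\Gamma$, such that the following hold.*

*(i) There are estimators $T_n$ with*

$$\lim_{n_0\to\infty}\ \sup_{f\in\Theta}P_f\big(|T_n-\psi(f)|>2n^{-\gamma(f)}\text{ for some }n\ge n_0\big)=0.$$

*(ii) Take any sequence of priors on $\Theta$, and let $\Pi_n$ be the posterior from the $n$th prior. For all $f$ in a dense $G_\delta$ subset of $\Theta$, and every $M$,*

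$$\limsup_nP_f\Big(\Pi_n\big(\{g:|\psi(g)-\psi(f)|>M(\ell_n/n)^{\gamma(f)}\}\big)\ge\tfrac12\Big)\ge\tau.$$

*(iii) Let $\hat f_n$ be a measurable maximizer over $\Theta$ of $\log g^{(n)}-\mathrm{pen}_n(g)$, where $\mathrm{pen}_n:\Theta\to[0,\infty]$ is nonrandom and not identically infinite. For all $f$ in a dense $G_\delta$ subset of $\Theta$, and every $M$,*

$$\limsup_nP_f\big(|\psi(\hat f_n)-\psi(f)|>M(\ell_n/n)^{\gamma(f)}\big)\ge\tau.$$

Thus the estimator attains its rate almost surely and uniformly, and the posterior misses a slower rate even in probability and at a fixed density. Penalties with values in $\{0,\infty\}$ give the sieve MLEs.

The loss in Theorem 1 is that of a functional. For a fixed prior, a smaller gap occurs in the Hellinger distance, in the normal location model.

**Proposition 1.** *Consider the model $N(\theta,1)$, $\theta\in[0,1]$, with the Hellinger distance. Let $c_n\to\infty$ with $c_n^2=o(\log\log n)$. Some estimator has rate $c_n/\sqrt n$ at every $\theta$ and rate $1/n$ at every rational $\theta$. No fixed prior on $[0,1]$ has a posterior with both properties.*

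The estimator here is a version of that of Hodges. A related iterated logarithm appears in the model selection results of van der Pas & Grünwald (2018). The use of Baire category in Bayesian asymptotics goes back to Freedman (1965).

## 3. On the attainment of the bound

We now show that any factor of larger order than $\Lambda_n$ suffices.

**Theorem 2.** *Let $\Theta=\bigcup_{\nu\ge1}\Theta_\nu$, with each $\Theta_\nu$ Hellinger-compact. Let $d$ be a pseudo-metric such that, for every $f\in\Theta$, the map $g\mapsto d(g,f)$ is lower semicontinuous on each $\Theta_\nu$. Fix $0<b\le a$, and suppose that an estimator has, at every $f\in\Theta$, a rate $\varepsilon_n(f)$ of polynomial type $(b,a)$.*

*If $\ell_n/\Lambda_n\to\infty$, there is a prior on $\Theta$, not depending on $n$, with the following property. For every $f\in\Theta$ there is $M<\infty$ such that*

$$\Pi_n\big(\{g:d(g,f)\le M\varepsilon_{\lceil n/\ell_n\rceil}(f)\}\big)\to1\quad\text{in }P_f\text{-probability}.$$

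The conclusion includes that the posterior is defined with probability tending to one. The estimator need not converge uniformly on any subset of the model, and the densities need not have a common support. In particular, rates $n^{-\gamma(f)}$ with $b\le\gamma(f)\le a$ are always matched by posterior rates $(\ell_n/n)^{\gamma(f)}$. The model of Theorem 1 satisfies these hypotheses, so the threshold $\Lambda_n$ cannot be lowered.

### 3.1. Hölder densities

Let $\Theta$ be the set of all densities on $[0,1]$ that are Hölder continuous of a given order $s_0>0$, with no bound on the norm. By the Arzelà–Ascoli theorem, its Hölder balls are compact in the supremum norm, and on each ball the uniform and Hellinger topologies coincide. Theorem 2 therefore applies to the Hellinger distance, to every $L_r$ distance with $1\le r\le\infty$, and to every functional continuous in the supremum norm. Examples of the latter are $f(x_0)$, $\int f^2$, $\max f$ and $\int f\log f$. For any one of these losses, and any estimator whose pointwise rates are of a common polynomial type, one prior reproduces all those rates with $n$ replaced by $n/\ell_n$.

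### 3.2. How the prior is obtained

The proof does not bound the prior mass of neighbourhoods of $f$. It starts from the principle behind the consistency theorem of Doob (1949): if an estimator is accurate, the posterior is accurate on average over the prior. We sharpen this to show that every finitely supported prior has one atom at which its posterior behaves well at all large sample sizes (Lemma 2). The induction is modelled on the proof of the local lemma of Erdős & Lovász (1975). The lemma of Knaster, Kuratowski & Mazurkiewicz (1929) then turns one good point for every prior into one prior that is good at every point.

## 4. Discussion

The factor $\Lambda_n$ counts levels of accuracy. Between $n^{-a}$ and $n^{-b}$ there is room for about $\log n/\log\log n$ levels separated by a power of $\log n$. To keep the posterior from drifting to a less accurate level, the prior may have to give up a constant factor of mass at each of them. Recovering the accumulated mass requires a log-likelihood ratio of order $\Lambda_n$. An estimator judged in probability can act on much weaker evidence.

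This supports two intuitions of Lijoi *et al.* (2007), in a modified form. There is an intrinsic logarithmic cost, though it is a cost of adaptation and is slightly smaller than $\log n$. Moreover, posteriors and sieve MLEs are subject to the same obstruction, since both compare weighted likelihoods.

The threshold is a worst case over models and losses, and many familiar problems involve no loss at all. Theorem 1 concerns priors and sieves carried by the model. The prior of Theorem 2 depends on the loss and on the rates, and is not explicit. We have not decided the boundary case $\ell_n\asymp\Lambda_n$. For the Hellinger distance alone, Proposition 1 and Theorem 2 place the worst-case factor for a fixed prior between $\log\log n$ and $\Lambda_n$, and its exact order remains open.

## 5. Appendix

### A.1. Proof of Lemma 1

Put $p=\max_{j\le J}\pi_je^{0.4j}$. If $p=0$, take $j=0$ and $i=J+1$. Assume from now on that $p>0$.

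If $Y=v_j+\xi$ with $j\le J$ and $\xi$ standard normal, then

$$\sum_{r\le j}\pi_r\frac{L_r}{L_j}\le pe^{-0.4j}S_j,\qquad S_j=\sum_{r=0}^j\exp(-0.1r-\xi_j-\cdots-\xi_{j-r+1}).\tag{2}$$

Each $S_j$ is stochastically smaller than $\sum_{r\ge0}\exp(-0.1r+\xi_1+\cdots+\xi_r)$, which is finite by the strong law. Hence there is a constant $s_0$ with $P(S_j\le s_0)\ge3/4$ for all $j$.

Suppose first that $p$ is attained at an index $j+1\ge1$. Under $v_j$,

$$\pi_{j+1}L_{j+1}/L_j=pe^{-0.4j}\exp(\xi_{j+1}-0.9),$$

and $\xi_{j+1}$ is independent of $S_j$. With $i=j+1$, the required event has probability at least $\tau=\frac34P(\xi_1>0.9+\log4s_0)$.

Otherwise $p=\pi_0$. Note that $|v_{J+1}-v_0|^2=|v_{J+1}-v_J|^2=5J/16$. If $\pi_{J+1}\le pe^{-0.2J}$, take $j=J+1$ and $i=0$. Under $v_{J+1}$ we have $\log(L_0/L_{J+1})=-5J/32+O_P(\sqrt J)$. Since $5/32<0.2$, the probability of the event tends to one, uniformly in the weights.

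If $\pi_{J+1}>pe^{-0.2J}$, take $j=J$ and $i=J+1$. Under $v_J$,

$$\pi_{J+1}L_{J+1}/L_J\ge p\exp\{-0.2J-5J/32+O_P(\sqrt J)\}.$$

By (2), the probability of the event again tends to one, uniformly in the weights. ■

### A.2. Proof of Theorem 1

*Construction.* Let $\gamma_-=\min\Gamma$. We define integers $N_k,J_k,m_k$ inductively. To each word $\omega=(j_1,\ldots,j_k)$ with $0\le j_i\le J_i+1$ we attach a closed interval $I(\omega)$ and a number $y(\omega)>0$. Start with $I(\emptyset)=\Gamma$, and write $K_0=1$ and $K_k=N_k\log N_k$.

Let $\Delta$ be the common length of the intervals attached to words of length $k-1$. For a large integer $N$, put

$$J=\lfloor\Delta\Lambda_N/4\rfloor-2,\qquad m=\lceil kN/J\rceil.$$

For such a word $\omega$ and $0\le j\le J+1$, put $\gamma_j=\max I(\omega)-4j/\Lambda_N$ and

$$I(\omega j)=\Big[\gamma_j-\frac1{\log N},\,\gamma_j\Big]\subset I(\omega),\qquad y(\omega j)=\begin{cases}N^{-\gamma_j}/\log N,&j\le J,\\ m^{-\gamma_j},&j=J+1.\end{cases}$$

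Let $N\to\infty$ along a sequence on which $\ell_N/\Lambda_N\to0$. Then $J\to\infty$, $m\to\infty$ and $N/(m\ell_N)\to\infty$. Take $N_k=N>K_{k-1}$, $J_k=J\ge\max(J_0,4)$ and $m_k=m\le N$, with $N$ so large that the following hold.

(a) For each $\omega$, the numbers $y(\omega j)$ lie in $[1/K_k,m^{-\gamma_-}]$, and each is at least twice the preceding one.

(b) If $\gamma\in I(\omega j)$ and $i\notin\mathcal N_j$, then $|y(\omega i)-y(\omega j)|>2k(\ell_N/N)^\gamma$.

(c) Each of $m^{-\gamma_-}$, $2J/\sqrt N$ and $k(\ell_N/N)^{\gamma_-}$ is less than $2^{-k-1}/K_{k-1}$.

(d) $2N^{-1/32}\sum_{i\le k}(J_i+1)\le2^{-k}$.

Property (a) follows from $N^{4/\Lambda_N}=(\log N)^4$. For (b), note that $(\ell_N/N)^\gamma\le e(\ell_N/N)^{\gamma_j}$ and $\ell_N\le\log N$. The difference in (b) is at least $\frac12(\log N)^3N^{-\gamma_j}$ when $j\le J$, and at least $\frac12m^{-\gamma_j}$ when $j=J+1$. Properties (c) and (d) are immediate.

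To an infinite word $(j_1,j_2,\ldots)$ associate the sequence $\theta$ whose $k$th block of coordinates is $v_{j_k}/\sqrt{N_k}\in\mathbb R^{J_k+1}$. Let $\lambda$ be the standard Gaussian product measure on $\mathbb X=\mathbb R^{\mathbb N}$, and let $\Theta$ consist of the densities

$$f_\theta(x)=\exp\Big(\sum_i\theta_ix_i-\tfrac12\sum_i\theta_i^2\Big).$$

Under $f_\theta$, the coordinates of an observation are independent $N(\theta_i,1)$. Let $\bar\theta_i$ be the largest possible value of $\theta_i$. By (c), $\sum_i\bar\theta_i\le1$, so $\Theta$ is homeomorphic to the compact space of infinite words.

Define $\gamma(f_\theta)$ as the common point of the intervals $I(j_1,\ldots,j_k)$, and put $\psi(f_\theta)=\sum_ky(j_1,\ldots,j_k)$. By (a) and (c), the terms of this series after the $k$th sum to at most $1/(4K_k)$. Both functions are continuous.

*Proof of (i).* Estimate $(j_1,\ldots,j_k)$ by rounding the coordinatewise means of the first $\lceil K_k\rceil$ observations. The possible values of each relevant coordinate are at least $1/(2\sqrt{N_k})$ apart. By (d), the error probability is at most $2^{-k}$.

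Separately, test whether $j_k=J_k+1$ from the last coordinate of block $k$ in the first $m_k$ observations. That coordinate has mean $0$ or $\frac14\sqrt{J_k/N_k}$, so the midpoint test errs with probability at most $e^{-k/128}$.

For $K_{k-1}\le n<K_k$, let $\hat\omega$ be the estimate of the first $k-1$ letters. Let $T_n$ be the sum of the corresponding $k-1$ terms of $\psi$, plus $y(\hat\omega,J_k+1)$ if $n\ge m_k$ and the test decides that $j_k=J_k+1$.

Suppose that $\hat\omega$ and the test are correct. If $j_k\le J_k$, the omitted $k$th term is at most $K_k^{-\gamma(f)}\le n^{-\gamma(f)}$. If $j_k=J_k+1$, it is omitted only when $n<m_k$, and is then at most $n^{-\gamma(f)}$. The later terms sum to at most $1/K_k\le n^{-\gamma(f)}$. The error probabilities are summable in $k$, uniformly in $f$, which proves (i).

*Proof of (ii).* Fix a word $\omega$ of length $k-1$, and let $N=N_k$. Let $\pi_i$ be the mass that the $N$th prior gives to the words beginning with $\omega i$. Let $j=j(\omega)$ be given by Lemma 1, or be arbitrary if all the $\pi_i$ vanish. Take any $f$ whose word begins with $\omega j$, and put

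$$B=\{g:|\psi(g)-\psi(f)|\le k(\ell_N/N)^{\gamma(f)}\}.$$

If two words first differ at position $r$, their $r$th terms differ by at least $1/K_r$, and their values of $\psi$ differ by at least half the difference of those terms. By (b) and (c), every $g\in B$ therefore has a word beginning with $\omega i$ for some $i\in\mathcal N_j$.

On words beginning with $\omega i$, the likelihood is a common factor times $L_ie^R$. Here $L_i$ is computed from $\sqrt N$ times the sample mean of block $k$, which is $N(v_j,I)$, and $R$ is the contribution of the later blocks. Summing over the coordinates $r$ of those blocks,

$$E_f\sup_\Theta|R|\le\sum_r\{\bar\theta_r(\sqrt N+N\bar\theta_r)+N\bar\theta_r^2/2\}\le3N\sum_r\bar\theta_r\le3\cdot2^{-k}.$$

When $\sup|R|\le\log2$ and the event of Lemma 1 occurs, $\Pi_N(B)\le1/2$. This has probability at least $\tau-o(1)$ as $k\to\infty$. If all the $\pi_i$ vanish, then $\Pi_N(B)=0$. The words with $j_k=j(j_1,\ldots,j_{k-1})$ for infinitely many $k$ form a dense $G_\delta$ set, and (ii) follows.

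*Proof of (iii).* Repeat the last argument with $\pi_i$ equal to the supremum of $\exp(-\mathrm{pen}_N)$ over the words beginning with $\omega i$. On the same event, no maximizer lies in $B$. ■

### A.3. Proof of Proposition 1

On this model the Hellinger distance is equivalent to $|\theta-\theta'|$. Enumerate the rationals of $[0,1]$. Let $T_n$ be the first one within $c_n/\sqrt n$ of the sample mean, after projecting the mean onto $[0,1]$. Then $T_n$ has rate $c_n/\sqrt n$ everywhere, and $P_\theta(T_n=\theta)\to1$ for rational $\theta$.

Suppose that a posterior has both properties. The sets

$$\{\theta:E_\theta\Pi_n(|\vartheta-\theta|>Mc_n/\sqrt n)\le1/2\text{ for all }n\ge M\},\qquad M=1,2,\ldots,$$

cover $[0,1]$, and they are closed by Fatou's lemma. By Baire's theorem, one of them contains an open interval. Fix this $M$ and a rational $\theta_0$ in the interval, and put $F(x)=\Pi(|\vartheta-\theta_0|\le x)$.

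Under $\theta_0$, the likelihood ratio on $|\vartheta-\theta_0|\le n^{-1/2}$ is bounded above and below in probability. Convergence at rate $1/n$ thus forces $0<F(n^{-1/2})\le2F(n^{-3/4})$ for large $n$. By the pigeonhole principle, some $x\in[n^{-3/4},n^{-1/2}]$ satisfies $F(4x)-F(x)\le CF(x)/\log n$.

Take $\theta=\theta_0+2x$ and $N=\lfloor(\log\log n)/(9x^2)\rfloor$, and use likelihood ratios relative to $\theta$. Under $\theta$, the numerator of $\Pi_N(|\vartheta-\theta|<x)$ has mean at most $F(4x)-F(x)$. With $Z$ standard normal, the denominator is at least

$$F(x)\exp(-9Nx^2/2-3x\sqrt N|Z|)\ge F(x)(\log n)^{-1/2-o_P(1)}.$$

Hence $\Pi_N(|\vartheta-\theta|<x)\to0$ in probability. But $x\sqrt N\asymp\sqrt{\log\log N}$ eventually exceeds $Mc_N$, contradicting the choice of the interval. ■

### A.4. Preliminaries for Theorem 2

*Reductions.* We may assume that $\ell_n\le\log n$ for large $n$. Write $n'=\lceil n/\ell_n\rceil$.

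Let $\nu(f)$ be the least $\nu$ with $f\in\Theta_\nu$. This index can be estimated consistently. To see this, take a countable algebra $\{A_j\}$ generating the Borel sets of $\mathbb X$, and measure the distance between laws by $\sum_j2^{-j}|P(A_j)-P'(A_j)|$. Each $\Theta_\nu$ is closed for this distance, and the empirical law has expected distance at most $n^{-1/2}$ from the truth. Let $\hat\nu_n$ be the least $\nu$ such that $\Theta_\nu$ is within $n^{-1/4}$ of the empirical law, with $\hat\nu_n=1$ if there is none. Then $P_f(\hat\nu_n=\nu(f))\to1$.

Call the original pseudo-metric $d_0$. Replace $T_n$ by $(T_n,\hat\nu_n)$, and use

$$d(f,g)=\min\{1,\ d_0(f,g)+\mathbf 1(\nu(f)\ne\nu(g))\}.$$

After multiplying each sequence $\varepsilon_n(f)$ by a constant depending on $f$, we have

$$P_f\big(d(T_m,f)>\varepsilon_m(f)/2\big)\le1/20\qquad\text{for all }m\ge1,\ f\in\Theta.\tag{3}$$

*A scale of sample sizes.* Put $q=6/b$ and $A=2^{2aq}$. Choose an integer $\sigma_*\ge\max(q,22)$ with $2^{\sigma_*/2}\ge4A$. For $i\ge16$, let $w_i^2=\min\{\log i,\inf_{n\ge i}\ell_n/\Lambda_n\}$, so that $w_i\uparrow\infty$. Define

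$$\sigma_k=\sigma_*+\Big\lceil\max_{16\le i\le k}\frac{\log i}{w_i}\Big\rceil,\qquad s_k=\sigma_1+\cdots+\sigma_k,\qquad n_k=2^{s_k},$$

where an empty maximum is zero and $s_0=0$. The sequence $(\sigma_k)$ is nondecreasing, and for large $k$

$$\sigma_k\ge\sqrt{\log k},\qquad\sigma_{k^2}\le2\sigma_k,\qquad\alpha_k:=\sigma_k/\log k\to0.\tag{4}$$

Let $W_k=\{n:n_{k-2}\le n<n_{k-1}\}$. For large $k$ and $n\in W_k$, we have $\log n\asymp k\sigma_k$ and $\log\log n\sim\log k$. Thus $\ell_n\ge w_k^2\Lambda_n\ge ckw_k$ for some $c>0$, and

$$\min_{n\in W_k}\ell_n/k\to\infty.\tag{5}$$

*A change of metric.* Let $G$ be the piecewise linear function on $[0,\infty)$ with $G(s_k)=k$. Put

$$\varpi(x)=2^{-qG(\log_2(1/x))}\quad(0<x\le1),$$

with $\varpi(0)=0$ and $\varpi(x)=1$ for $x>1$. Since $qG'\le1$, the ratio $\varpi(x)/x$ is nonincreasing. Hence $D=\varpi(d)$ is a pseudo-metric.

Fix $f$ and put $y_k=\log_2(1/\varepsilon_{n_k}(f))$. Then $b\sigma_{k+1}\le y_{k+1}-y_k\le a\sigma_{k+1}$, so $y_k\asymp s_k$. For large $k$, the interval $[y_k,y_{k+1}]$ lies between $s_{\lceil\sqrt{k+1}\rceil}$ and $s_{k^2}$. By (4), the slope of $G$ there lies between $1/(2\sigma_{k+1})$ and $2/\sigma_{k+1}$. Hence the successive ratios of $\varpi(\varepsilon_{n_k}(f))$ lie in $[1/A,1/8]$ from some $k_0=k_0(f)$ on.

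Define $e_k(f)=\varpi(\varepsilon_{n_k}(f))/\varpi(\varepsilon_{n_{k_0}}(f))$ for $k\ge k_0$, and $e_k(f)=8^{k_0-k}$ for $k<k_0$. Then, for all $k\ge0$,

$$e_0(f)\ge1,\qquad\frac1A\le\frac{e_{k+1}(f)}{e_k(f)}\le\frac18,\qquad\varpi(\varepsilon_m(f))\le e_k(f)\quad(m\ge n_k).\tag{6}$$

For large $k$ and $n\in W_k$, (5) gives $\varepsilon_{n'}(f)\ge k^b\varepsilon_{n_k}(f)$. Since $G'\ge1/(2\sigma_k)$ on $[0,y_k]$, it follows that $\varpi(\varepsilon_{n'}(f))\ge e^{3/\alpha_k}\varpi(\varepsilon_{n_k}(f))$. Therefore, for all $k$ beyond some value depending on $f$,

$$\alpha_k^{-3}e_k(f)\le\varpi(\varepsilon_{n'}(f))\quad\text{and}\quad2\varepsilon_{n'}(f)<1\qquad(n\in W_k).\tag{7}$$

*A regularized posterior.* Let $B_k$ be the least power of two that is at least $8k\log(16A)$. Put $\eta_k=e^{-B_k/8}$, so that $\eta_k\le(16A)^{-k}$. Adjoin to $\Theta$ an extra point $\star$ with a strictly positive density $f_\star$. For $n\in W_k$, let $Q_n$ be the posterior obtained from the finite measure $\Pi+\eta_k\delta_\star$.

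**Lemma 2.** *There are numbers $\beta_k\to0$ and integers $k(f)$, $f\in\Theta$, such that every finitely supported prior $\Pi$ on $\Theta$ has an atom $f$ for which*

$$E_fQ_n\big(\{g\in\Theta:d(g,f)\le2\varepsilon_{n'}(f)\}\big)\ge1-\beta_k\qquad\text{for all }k\ge k(f),\ n\in W_k.\tag{8}$$

### A.5. Proof of Lemma 2

Let $F$ be the support of $\Pi$. Replace $T_m$ by a nearest point of $F$, which at most doubles its error on $F$. By (3) and (6), for $f\in F$,

$$P_f\big(d(T_m,f)>\varepsilon_m(f)\big)\le\tfrac1{20},\qquad P_f\big(D(T_m,f)>e_k(f)\big)\le\tfrac1{20}\quad(m\ge n_k).\tag{9}$$

In Steps 1–3, constants $C$ and the phrase "for large $k$" depend only on $a$, $b$ and $(\ell_n)$. A sample size is called dyadic if it is a power of two.

Say that $\varphi:F\to[0,1]$ has *cost* at most $c$ if, for every $N$, some $[0,1]$-valued statistic $\hat\varphi$ of $N$ observations satisfies $E_f|\hat\varphi-\varphi(f)|\le c/\sqrt N$ for all $f\in F$. Cost is subadditive under products and maxima. If an event $E$ depends on $m$ observations and $\zeta:[0,1]\to[0,1]$ is $L$-Lipschitz with $L\ge1$, then $\zeta(P_f(E))$ has cost at most $L\sqrt m$. This is seen by using the frequency of $E$ over disjoint blocks.

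**Step 1: certificates.** We first construct functions of small cost whose positivity certifies that $e_l(f)$ is not too small.

For dyadic $m\in[n_j,n_{j+1})$ and $t>0$, let

$$p_{m,t}(f)=P_f\big(D(T_m,T'_{n_{j+1}})>t\big),$$

where the two estimators use independent samples. Put $x_s=1/10+2^{-s}/20$. Let $\zeta_s$ equal $0$ below $x_{s+1}$, equal $1$ above $x_s$, and be linear in between.

A *certificate* $c$ consists of a function $\chi_c$, a stage $l(c)$ and a level $\rho(c)$. For integers $j,s\ge0$ and $t>0$, we use

$$\chi_{j,t,s}=\max_m\zeta_s(p_{m,t}),\qquad l=j+s+2,\qquad\rho=\tfrac12tA^{-s-2},$$

the maximum being over the $\sigma_{j+1}$ dyadic $m\in[n_j,n_{j+1})$. For each $l\ge1$ we also use the trivial cert%ificate $\chi=1$, $\rho=A^{-l}$. Define the *value* $V(c)=4^{l(c)}\rho(c)$. Every certificate has the following three properties.

(C1) The cost of $\chi_c$ is at most $\sqrt{n_{l(c)}}$. Indeed, the cost of $\chi_{j,t,s}$ is at most $40\cdot2^s\sigma_{j+1}\sqrt{2n_{j+1}}$, and $57\sigma\le2^{\sigma/2}$ for $\sigma\ge22$.

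(C2) If $\chi_c(f)>0$, then $e_{l(c)}(f)\ge\rho(c)$. Indeed, (9) gives $p_{m,t}(f)\le1/10$ when $t\ge2e_j(f)$, and (6) does the rest.

(C3) There is a certificate $c'$ with $l(c')=l(c)+1$ and $V(c')=4V(c)/A$, such that $\chi_{c'}=1$ wherever $\chi_c>0$. For a nontrivial certificate, increase $s$ by one.

Let $r_m(f)$ be the least $r\ge0$ with $P_f(D(T_m,f)>r)\le1/4$, and put

$$R_i(t)=\{f\in F:r_m(f)>t\text{ for some dyadic }m\ge n_i\}.$$

We claim that, for every $u:F\to[0,1]$,

$$\int_{R_i(t)}u\,\mathrm d\Pi\le\frac{A^2}{4^it}\sup_{l(c)>i}V(c)\int u\chi_c\,\mathrm d\Pi.\tag{10}$$

By independence, $p_{m,t}(f)\ge\frac34P_f\{D(T_m,f)>t+r_{n_{j+1}}(f)\}$. Hence $\chi_{j,t,0}(f)<1$ implies $r_m(f)\le t+r_{n_{j+1}}(f)$ for all dyadic $m\in[n_j,n_{j+1})$. Put $t_j=2^{i-j-1}t$. Since $r_m(f)\to0$, iterating shows that each $f\in R_i(t)$ has $\chi_{j,t_j,0}(f)=1$ for some $j\ge i$. That certificate has value $2^{i+j+2}t/A^2$, and summing over $j\ge i$ gives (10).

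**Step 2: the induction.** We construct weights $u_0=1$ and $u_k=\varphi_1\cdots\varphi_k$, where $\varphi_k:F\to[0,1]$. Writing

$$H_k=\sup_{l(c)>k}V(c)\int u_k\chi_c\,\mathrm d\Pi,$$

we shall ensure that

$$\varphi_k\text{ has cost at most }2\sqrt{n_k},\qquad H_k\ge H_{k-1}/A.\tag{11}$$

The sequence $(H_k)$ is nonincreasing. The trivial certificates give $H_0\ge4/A$, while (C2) and (6) give $H_0<\infty$.

Suppose that the construction has reached stage $\kappa$. Choose $c$ with $l=l(c)>\kappa$ and

$$V(c)\mu\ge H_\kappa/2,\qquad\text{where }\mu=\int u_\kappa\chi_c\,\mathrm d\Pi.\tag{12}$$

For $\kappa<k\le l$, put $t_k=\alpha_k^{-3}8^{l-k}\rho(c)$. Let $k_1$ be a large constant, fixed in Step 3. If $k<k_1$ or $t_k\ge1$, set $z_k=1$. Otherwise define $z_k$ as follows.

Given some blocks of observations, say that $g\in F$ *passes* if more than half of the block estimates are within $D$-distance $t_k$ of $g$. The *fine test* splits the first $n_{k-3}$ observations into blocks of size $n_{k-4}$. The *coarse test* at $n\in W_k$ splits the first $N$ observations into $B_k$ equal blocks, where $N$ is the largest dyadic integer not exceeding $n$. The coarse blocks have size at least $n_i$, where $i=k-2-\log_2B_k$. Consider the random sets

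$$\mathcal S=\{\star\}\cup R_{k-4}(t_k)\cup\{g\in R_i(t_k):g\text{ fails the fine test}\},$$

$$\mathcal S_n=\{g\in F\setminus R_i(t_k):g\text{ fails the coarse test at }n\}.$$

Every point outside $\mathcal S\cup\mathcal S_n$ passes at least one of the tests. Put

$$E'_k=\Big\{\max_{n\in W_k}Q_n(\mathcal S)>\alpha_k\Big\},\qquad E''_k=\Big\{\max_{n\in W_k}Q_n(\mathcal S_n)>\alpha_k\Big\},$$

and $z_k(f)=\{1-P_f(E'_k\cup E''_k)/\alpha_k\}_+$. For large $k$, its cost is at most $\sqrt{n_{k-1}}/\alpha_k\le\sqrt{n_k}$.

Set $\varphi_k=z_k$ for $\kappa<k<l$, and $\varphi_l=z_l\chi_c$. The cost bounds in (11) hold. Step 3 shows that

$$\int u_\kappa\chi_c(1-z_k)\,\mathrm d\Pi\le\tfrac16(2^{\kappa-k}+2^{k-l})\mu\qquad(\kappa<k\le l).\tag{13}$$

Summing gives $\int u_l\,\mathrm d\Pi\ge\mu/2$. Therefore $H_k\ge H_\kappa/4$ for $\kappa<k<l$, and (C3) gives $H_l\ge H_\kappa/A$. So (11) holds up to stage $l$, and the construction continues from there.

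**Step 3: proof of (13).** We may assume that $k\ge k_1$ and $t_k<1$. Let $h=\min(\kappa,k-4)$. Estimate $\varphi_1,\ldots,\varphi_h$ from the $n_{k-3}$ observations that follow those used in the fine test, and let $\hat u$ be the product of the estimates. Telescoping the product gives

$$E_f|\hat u-u_h(f)|\le\tilde u(f):=\sum_{j=1}^h\delta_ju_{j-1}(f),\qquad\delta_j=2\sqrt{n_j/n_{k-3}}.$$

By the choice of $\sigma_*$, we have $\delta_j\le2^{1-\sigma_{k-3}/2}(4A)^{j-k+4}$. Together with (11), this yields

$$\sum_{j\le h}\delta_jH_{j-1}\le C2^{-\sigma_{k-3}/2}2^{\kappa-k}H_\kappa.\tag{14}$$

Since $V(c)\int u_{j-1}\chi_c\,\mathrm d\Pi\le H_{j-1}$, it follows from (12) that

$$\int\chi_c\tilde u\,\mathrm d\Pi\le C2^{-\sigma_{k-3}/2}2^{\kappa-k}\mu.\tag{15}$$

Both $\mathcal S$ and $\hat u$ are determined by the first $n_{k-2}$ observations, and they are independent under each $P_g$. Under the finite measure $\int P_g\,\Pi(\mathrm dg)+\eta_kP_\star$, the sequence $Q_n(\mathcal S)$, $n\in W_k$, is a nonnegative martingale. Doob's maximal inequality gives

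$$\int E_f(\hat u\mathbf 1_{E'_k})\,\Pi(\mathrm df)\le\frac1{\alpha_k}\Big\{\int(u_h+\tilde u)(g)\,P_g(g\in\mathcal S)\,\Pi(\mathrm dg)+\eta_k\Big\}.\tag{16}$$

By Hoeffding's inequality, a point $g\notin R_{k-4}(t_k)$ fails the fine test with $P_g$-probability at most $\eta'_k=\exp(-2^{\sigma_{k-3}}/8)$. For $j\le h$, (10) and (11) thus give

$$\int u_j(g)P_g(g\in\mathcal S)\,\Pi(\mathrm dg)\le\frac{A^2H_j}{4^{k-4}t_k}\big\{1+(4A)^{k-4-i}\eta'_k\big\}\le\frac{CH_j}{4^kt_k}.$$

The last inequality holds because $(4A)^{k-4-i}$ grows polynomially in $k$, whereas by (4) $\eta'_k$ decreases faster than every power of $k$. Using $\kappa-h\le3$, (14) and (12), we see that the integral on the right of (16) is at most

$$\frac{CH_\kappa}{4^kt_k}\le C\alpha_k^32^{k-l}\mu.\tag{17}$$

Next, a point $g\notin R_i(t_k)$ fails a given coarse test with $P_g$-probability at most $\eta_k$. The window $W_k$ involves $\sigma_{k-1}$ different coarse tests. Applying the maximal inequality to each of them gives

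$$\int P_f(E''_k)\,\Pi(\mathrm df)\le\sigma_{k-1}\eta_k/\alpha_k.\tag{18}$$

Since $t_k<1$, we have $V(c)\le4^k$. By (11) and (12), $\mu\ge(4A)^{-k}$, and so $\eta_k\le4^{-k}\mu$.

Finally, we have $1-z_k\le\{P_f(E'_k)+P_f(E''_k)\}/\alpha_k$ and

$$u_\kappa\chi_cP_f(E'_k)\le\chi_c\tilde u+E_f(\hat u\mathbf 1_{E'_k}).$$

By (15)–(18), the left side of (13) is at most

$$C\mu\big\{\alpha_k^{-1}2^{-\sigma_{k-3}/2}2^{\kappa-k}+\alpha_k2^{k-l}+\alpha_k^{-2}\sigma_k4^{-k}\big\}.$$

In view of (4), this proves (13) when $k_1$ is large enough.

**Step 4: the good atom.** By (11), no $u_k$ vanishes identically. The weights decrease and $F$ is finite, so some $f\in F$ has $u_k(f)>0$ for every $k$. All the chosen certificates are positive at $f$. Hence (C2) and (6) give $t_k\le\alpha_k^{-3}e_k(f)$ for all $k\ge k_1$.

Choose $k(f)\ge k_1$ so that, for $k\ge k(f)$ and $n\in W_k$, (7) holds and both block sizes are at least $n'$. This is possible by (5), because $B_k=O(k)$ and $n/n_{k-4}\le2^{3\sigma_k}=k^{o(1)}$. The choice does not depend on $\Pi$.

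For such $k$ we have $t_k\le\varpi(\varepsilon_{n'}(f))<1$, and $z_k(f)>0$ gives $P_f(E'_k\cup E''_k)<\alpha_k$. Fix $n\in W_k$. By (9), outside an event of probability at most $\eta_k+\eta'_k$, more than half of the block estimates in each test are within $d$-distance $\varepsilon_{n'}(f)$ of $f$. Two majorities intersect, so every $g$ that passes either test then has $d(g,f)\le2\varepsilon_{n'}(f)$. This proves (8) with $\beta_k=3\alpha_k+\eta_k+\eta'_k$. ■

### A.6. Proof of Theorem 2

We use the following form of the lemma of Knaster *et al.* (1929). Let $F$ be finite, and let $\mathcal C_f$, $f\in F$, be closed subsets of the simplex of priors on $F$. If every prior belongs to $\mathcal C_f$ for one of its atoms $f$, then $\bigcap_{f\in F}\mathcal C_f$ is nonempty.

For finite $F\subset\Theta$, let $\mathcal C_f$ be the set of priors on $F$ that satisfy (8). The denominator of $Q_n$ is at least $\eta_kf_\star^{(n)}>0$, so $\mathcal C_f$ is closed by bounded convergence. By Lemma 2, there is a prior $\Pi^F$ satisfying (8) at every $f\in F$.

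Let $\Omega$ be the topological disjoint union of the compact sets $\Theta_\nu$. Regard $\Pi^F$ as a measure on $\Omega$ by placing each $f$ in the copy of $\Theta_{\nu(f)}$. Direct the finite subsets of $\Theta$ by inclusion. Some subnet of $(\Pi^F)$ converges vaguely to a measure $\Pi$ of mass at most one.

Fix $f\in\Theta$, $k\ge k(f)$ and $n\in W_k$. Let $U$ be the set of $g$ in the copy of $\Theta_{\nu(f)}$ with $d_0(g,f)\le2\varepsilon_{n'}(f)$. It is compact by lower semicontinuity, and by (7) it contains the set in (8).

Let $\Omega_L$ be the union of the first $L\ge\nu(f)$ copies, and let $\phi$ be continuous with $\mathbf 1_U\le\phi\le\mathbf 1_{\Omega_L}$. Whenever $f\in F$,

$$E_f\,\frac{\int\phi(g)g^{(n)}\,\Pi^F(\mathrm dg)}{\int_{\Omega_L}g^{(n)}\,\Pi^F(\mathrm dg)+\eta_kf_\star^{(n)}}\ge1-\beta_k.$$

The map $g\mapsto g^{(n)}$ is continuous from the compact set $\Omega_L$ into $L_1(\lambda^n)$. Both integrals therefore converge in $L_1(\lambda^n)$ along the subnet. The ratio lies in $[0,1]$, so the inequality passes to $\Pi$. Letting $\phi\downarrow\mathbf 1_U$ and then $L\to\infty$, we obtain

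$$E_f\,\frac{\int_Ug^{(n)}\,\Pi(\mathrm dg)}{\int_\Omega g^{(n)}\,\Pi(\mathrm dg)+\eta_kf_\star^{(n)}}\ge1-\beta_k.$$

In particular, $\Pi\ne0$. Normalize $\Pi$ and map it back to $\Theta$. Dropping the term $\eta_kf_\star^{(n)}$, and reading $0/0$ as $0$, can only increase the ratio. The resulting posterior therefore satisfies

$$E_f\Pi_n\big(\{g:d_0(g,f)\le2\varepsilon_{n'}(f)\}\big)\ge1-\beta_k.$$

Since $\beta_k\to0$, and $\varepsilon_n(f)$ was changed only by a constant factor, the theorem follows. ■
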